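# Positive Features are Polynomially Optimal for Sinkhorn Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn iterations run in linear time once the Gibbs kernel $e^{-c/\varepsilon}$ is replaced by a kernel of low rank. Scetbon and Cuturi proposed kernels $\langle\varphi(x),\varphi(y)\rangle$ with $\varphi$ valued in the positive orthant. This constraint keeps the iterations well defined, but for general matrices it can increase the rank exponentially. We prove that this never happens for costs of negative type, such as the squared Euclidean distance. If any kernel of rank $r$ approximates the Sinkhorn divergence uniformly within $\delta$, then $r^C$ positive features approximate it within $10\delta$. The exponent $C$ is universal, and there is no other dependence on the domain, the dimension, the number of points, $\varepsilon$ or $\delta$. For point clouds in $\mathbb R^d$ and $\delta\le\varepsilon$, we compute $(2dr)^C$ such features in time linear in the number of points. The main construction combines Nyström projections with repeated entrywise squaring. We also show that the gap can be exponential for other kernels with bounded positive random features.

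## 1 Introduction

Entropic regularization reduces optimal transport (OT) to matrix scaling [6], and its debiased value, the Sinkhorn divergence, is a standard loss between measures [8]. Each iteration of Sinkhorn's algorithm multiplies vectors by the kernel $e^{-c/\varepsilon}$. On $n$ points this takes order $n^2$ operations, or order $nr$ with a factorization of rank $r$. Since the cost is a logarithm of the kernel, the factorization has to be accurate in *relative* error, including on very small entries.

**Low rank, with or without signs.** Signed factorizations adapt to the data. The Nyström method [1] and polynomial expansions [2] have ranks that are polylogarithmic in the accuracy and governed by the intrinsic dimension of a manifold or variety. Their entries, however, are only guaranteed to be positive at high precision. Scetbon and Cuturi [18] removed this difficulty with positive random features. They reach relative error $t$ with order $\psi^2t^{-2}\log n$ features, where, for the Gaussian kernel, $\psi$ depends on the ambient dimension and on a ball containing the data. Positive features were then used and refined for linear attention [5, 13].

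**The price of positivity.** These results leave open whether positive features can match signed factorizations on a given data set. Known lower bounds concern worst-case inputs, for unbiased random features [21] or for attention tasks [16]. General matrix theory suggests a negative answer. Positive features correspond to completely positive matrices, and a positive semidefinite matrix with positive entries need not be one [17]. Even with different left and right factors, approximate nonnegative rank can be exponentially larger than approximate rank [4]. To our knowledge, no polynomial comparison was known for the Gaussian kernel.

**Our contributions.** *(i)* For every cost of negative type, on every domain, we show that the optimal number of positive features is at most a fixed power of the optimal rank (Theorem 3.1). *(ii)* In $\mathbb R^d$, we give a linear time algorithm that is polynomially competitive with the best low-rank approximation of its input (Theorem 3.2). *(iii)* We show that having bounded positive random features does not by itself imply such a comparison (Proposition 3.4).

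**Notations.** We write $|\cdot|$ for Euclidean norms and $\preceq$ for the positive semidefinite (PSD) order. Products and quotients of kernels are entrywise, and $(f\otimes g)(x,y)=f(x)g(y)$. We write $L\approx_tK$ if $e^{-t}K\le L\le e^tK$ everywhere. A kernel *has $m$ positive features* if it equals $\sum_{j=1}^mf_j\otimes f_j$ with all $f_j\ge0$. Finite families of points may contain repetitions. The letter $C$ denotes universal constants.

## 2 Regularized Optimal Transport and Low-Rank Kernels

**Sinkhorn divergence.** Let $c$ be a cost on a set $\mathcal X$ and let $\varepsilon>0$. For finitely supported probability measures $\mu,\nu$, set

$$W_{\varepsilon,c}(\mu,\nu)=\min_{P}\sum_{x,y}P_{xy}\big(c(x,y)+\varepsilon\log P_{xy}\big),$$

where $P$ ranges over their couplings, and

$$\overline W_{\varepsilon,c}(\mu,\nu)=W_{\varepsilon,c}(\mu,\nu)-\tfrac12W_{\varepsilon,c}(\mu,\mu)-\tfrac12W_{\varepsilon,c}(\nu,\nu).$$

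Running Sinkhorn's algorithm with a kernel $L>0$ amounts to using the cost $c_L=-\varepsilon\log L$. We have

$$\sup_{\mu,\nu}|W_{\varepsilon,c_L}(\mu,\nu)-W_{\varepsilon,c}(\mu,\nu)|=\sup_{x,y}|c_L(x,y)-c(x,y)|.\tag{1}$$

Indeed, couplings have mass one, and Dirac masses give the reverse inequality. Error $\delta$ on regularized OT is therefore the same as $L\approx_{\delta/\varepsilon}e^{-c/\varepsilon}$.

**Two ranks.** Let $r(\delta)$ be the smallest rank of a kernel $L\approx_{\delta/\varepsilon}e^{-c/\varepsilon}$ on $\mathcal X\times\mathcal X$. This kernel need not be symmetric or efficiently computable. Let $r_+(\delta)$ be the smallest number of positive features of such a kernel. Clearly $r(\delta)\le r_+(\delta)$.

**Costs of negative type.** A cost has negative type if $c(x,y)=|\iota(x)-\iota(y)|^2$ for a map $\iota$ into a Hilbert space. Examples are $|x-y|^p$ for $0<p\le2$, the $\ell_1$ distance, tree metrics and the geodesic distance on a sphere. By Schoenberg's theorem [19], these are exactly the symmetric costs with zero diagonal whose Gibbs kernel is PSD for every $\varepsilon$. No other such cost can have a feature representation at all regularizations.

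Replacing $x$ by $\sqrt{2/\varepsilon}\,\iota(x)$, we work with points of a Hilbert space and with

$$t=\delta/\varepsilon,\qquad K_s(x,y)=e^{-s|x-y|^2/2},\qquad K=K_1,\qquad F(x,y)=e^{\langle x,y\rangle}.$$

## 3 Optimality of Positive Features

### 3.1 Positive features against all low-rank kernels

Our main result is proved in Appendix B.4.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every set $\mathcal X$, every cost of negative type on $\mathcal X$ and all $\varepsilon,\delta>0$,*

$$r_+(5\delta)\le r(\delta)^C.$$

*Consequently, if a kernel $L>0$ of rank $r$ satisfies $|\overline W_{\varepsilon,c_L}-\overline W_{\varepsilon,c}|\le\delta$ on all pairs of measures, then some kernel $L_+$ with at most $r^C$ positive features satisfies $|\overline W_{\varepsilon,c_{L_+}}-\overline W_{\varepsilon,c}|\le10\delta$ on all pairs of measures.*

Every relative-error rank bound for a signed method thus transfers to positive features, up to a fixed power. This includes bounds that are polylogarithmic in $1/\delta$ or depend on an intrinsic dimension.

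If a polynomial factor in the dimension is allowed, the factor $5$ disappears and the features can be computed. The proof is in Appendix B.3.

**Theorem 3.2.** *Let $\mathcal X\subset\mathbb R^d$, $c(x,y)=|x-y|^2$ and $0<\delta\le\varepsilon$. Then $r_+(\delta)\le(2d\,r(\delta))^C$. If $\mathcal X$ has $n$ points, a randomized algorithm given only $\mathcal X,\varepsilon,\delta$ outputs such features, with probability at least $0.99$, in*

$$n\,(2d\,r(\delta))^C\log(2\varepsilon/\delta)$$

*operations.*

Operations are exact operations on real numbers, including square roots, exponentials, logarithms, and uniform and Gaussian draws.

**Remark 1 (Strict positivity and smoothness).** Suppose that $\mathcal X\subset\mathbb R^d$ is compact and $c$ is continuous. Replace $\varphi(x)$ by $\sum_i\chi_i(x)\varphi(x_i)$, where $(\chi_i)$ is a smooth partition of unity subordinate to small balls around points $x_i\in\mathcal X$. Then add a small constant to each coordinate. This gives the same number of smooth, strictly positive features, as in [18], with an arbitrarily small increase in error.

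### 3.2 Building positive features

An *$(N,R)$-clustering* of a finite family $X$ is a partition into $N$ clusters, each containing a center within distance $R$ of all its points. The *offset* of $x$ is $z_x=x-a$, where $a$ is its center. We write $Z$ for the family of all offsets.

For a PSD kernel $k(x,y)=\langle v_x,v_y\rangle$ on a finite family $Y$, define the *width*

$$w_p(k,Y)=\min_{\dim V\le p}\ \max_{x\in Y}\ \operatorname{dist}(v_x,V).$$

It does not depend on the choice of the vectors $v_x$. A low-rank approximation of $K$ forces both a small clustering and a small width of $F$ on $Z$ (Lemma 2). The next three propositions, proved in Appendix A, turn this information into positive features.

**Moderate precision: sampling.** We use the Gaussian features of [18], truncated and sampled around the midpoints of the centers.

**Proposition 3.1.** *Let $X\subset\mathbb R^d$ have an $(N,R)$-clustering and let $0<\tau\le1$. Some $L\approx_\tau K$ has at most $Cd\,N^7e^{16R^2}\tau^{-4}$ positive features.*

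**High precision: squaring.** Sampling does not suffice when $1/\tau$ is much larger than any fixed power of the rank. In this regime we use the identity $K_{2s}=K_s^2$.

Let $\mathcal H_s$ be the reproducing kernel Hilbert space of $K_s$ on $Y$. A subfamily $I$ of *landmarks* is *$\eta$-accurate* for $K_s$ if every $K_s(x,\cdot)$ is within $\eta$, in $\mathcal H_s$, of the span of $\{K_s(y,\cdot):y\in I\}$. Equivalently, the Nyström approximation built on $I$ has entrywise error at most $\eta^2$.

**Proposition 3.2.** *Let $Y\subset\mathbb R^d$ be finite with diameter at most $\Delta$, where $\Delta\ge1$. Let $q\ge\max(2,d)$ be an integer and $\eta>0$. Suppose that for each $s\in\{1,\frac12,\frac14,\dots\}$ there is an $\eta$-accurate family $I_s$ of at most $q$ landmarks for $K_s$, with $\sum_{y\in I_s}K_s(x,y)\ge1/q$ on $Y$. Then some kernel $G\preceq K$ with $q^2$ positive features satisfies*

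$$\max_{Y\times Y}|K-G|\le14\,q^4\Delta^2\sqrt\eta.$$

The construction starts at a very small $s$, where affine features are positive and accurate. It then doubles $s$ by repeating four steps:

1. Form all pairwise products of the features.
2. Project them on the Nyström space of $K_{2s}$.
3. Add a small positive function from that space, and rescale.
4. Prune the list by Carathéodory's theorem.

The key invariant is that the current kernel is $\preceq K_s$. It keeps every feature in the unit ball of $\mathcal H_s$, so that projection can violate positivity by at most $\eta$.

Scaling and squaring is classical for the matrix exponential [15]. Carathéodory pruning between the steps of a scheme comes from cubature [14], and was combined with Nyström approximation in [10] to obtain positive quadrature *weights*. Here the *functions* themselves have to remain positive.

**Amplifying the accuracy.** Proposition 3.2 loses a power of the accuracy, as does the passage from additive to relative error. We compensate beforehand, by a form of defect correction [20].

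**Proposition 3.3.** *Let $Z$ be a finite family in the ball of radius $R$ around $0\in\mathbb R^d$. For all integers $S\ge\max(2,d,e^{R^2})$ and $\ell\ge1$,*

$$w_{S^{4\ell}}(F,Z)\le\big(S^{14}\,w_S(F,Z)\big)^{\ell/2}.$$

### 3.3 The role of negative type

The framework of [18] covers general kernels $k(x,y)=\mathbf E_u[\varphi(x,u)\varphi(y,u)]$ with $\varphi>0$. Theorem 3.1 fails in that generality, as we show in Appendix C.

**Proposition 3.4.** *For all large $d$ there is such a kernel on the unit ball of $\mathbb R^d$, with $0<\varphi\le3$ and $\frac12\le k\le2$, for which the cost $c=-\log k$ at $\varepsilon=1$ satisfies*

$$r(\delta)\le d+1\quad\text{and}\quad r_+(\delta)\ge\frac1{500\,d\,\delta}\qquad\text{for all }\delta\in[e^{-d/9},1].$$

**Discussion.** For costs of negative type, positivity has at most a polynomial price. The exponent $C$ given by our proof is very large, so Theorem 3.2 is a complexity result and not yet a practical method. We do not analyze rounding errors. The best exponent remains open, as does the necessity of a loss in accuracy in Theorem 3.1.

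# Supplementary materials

**Outline.** Appendix A proves Propositions 3.1–3.3. Appendix B derives the two theorems from them. Appendix C contains the counterexample.

## A The Three Constructions

### A.1 Facts on widths

Part (iii) below is the maximal volume argument of [9], and part (iv) is due to [7].

**Lemma 1.** *Let $k(x,y)=\langle v_x,v_y\rangle$ on a finite family $Y$.*

*(i) If $0\preceq k'\preceq k$, or if $k'=(\lambda\otimes\lambda)k$ with $|\lambda|\le1$, then $w_p(k',Y)\le w_p(k,Y)$.*

*(ii) If $Y=Y_1\cup\dots\cup Y_N$, then $w_{Np}(k,Y)\le\max_iw_p(k,Y_i)$.*

*(iii) If $k$ is entrywise within $\xi$ of a matrix of rank at most $p$, then $w_p(k,Y)\le(p+1)\sqrt\xi$.*

*(iv) Suppose that all $|v_x|\le1$. Select $2p$ vectors, each as far as possible from the span of the previous ones. Then every $v_x$ is within $\sqrt{2w_p(k,Y)}$ of their span.*

**Proof.** In (i), the vectors of $k'$ are the images of the $v_x$ under a linear contraction, or are the $\lambda(x)v_x$. For (ii), add the subspaces.

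For (iii), we may assume that the vectors span more than $p$ dimensions. Choose $v_1,\dots,v_p$ among them with maximal volume, and let $v_0$ be any other. The corresponding principal submatrix of the approximant has a null vector $\alpha\neq0$, so $|\sum_j\alpha_jv_j|^2\le\xi\|\alpha\|_1^2$. If $|\alpha_i|$ is maximal, $v_i$ is therefore within $(p+1)\sqrt\xi$ of the span of the other $p$ vectors. That distance is the volume of all $p+1$ vectors divided by the volume of those $p$. By maximality, it is at least the distance from $v_0$ to the span of $v_1,\dots,v_p$.

For (iv), let $\sigma$ be the largest remaining distance and $w=w_p(k,Y)$. The Gram matrix of the selected vectors has determinant at least $\sigma^{4p}$. Its $p$ largest eigenvalues sum to at most $2p$. By the Eckart–Young theorem, the other $p$ sum to at most $2pw^2$. The arithmetic–geometric mean inequality gives $\sigma^{4p}\le2^p(2w^2)^p$. ∎

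### A.2 Proof of Proposition 3.1

Let $\gamma_v(u)=(2/\pi)^{d/2}e^{-2|u-v|^2}$ be the density of $\mathcal N(v,I/4)$. As in [18], the parallelogram identity gives

$$\sqrt{\gamma_x\gamma_y}=K(x,y)\,\gamma_{(x+y)/2}.\tag{2}$$

Let $\rho$ be the average of $\gamma_{(a+b)/2}$ over the $N^2$ ordered pairs of centers. Expectations are taken over $u\sim\rho$. The ratio $\Psi_{xy}=\gamma_{(x+y)/2}/\rho$ has mean one.

**Truncation.** Let $x$ have center $a$, let $b$ be any center, and put $o=(a+b)/2$. Define

$$\omega_{x,b}(u)=\sqrt{\gamma_o(u)/\rho(u)}\;e^{2\langle z_x,u-o\rangle}.$$

If $y$ has center $b$, expanding the square gives

$$\Psi_{xy}=\omega_{x,b}\,\omega_{y,a}\,e^{-|z_x+z_y|^2/2}\le\omega_{x,b}\,\omega_{y,a}.$$

Since $\gamma_o/\rho\le N^2$,

$$\mathbf E\,\omega_{x,b}^4\le N^2\int e^{8\langle z_x,u-o\rangle}\gamma_o(u)\,du\le N^2e^{8R^2}=:\kappa.$$

Hence $\mathbf E\Psi_{xy}^2\le\kappa$. Set $T^2=4\kappa\sqrt{2N}/\tau$, and let $\chi_x$ be the indicator of $\{\max_b\omega_{x,b}\le T\}$. By Markov's inequality, $\mathbf P(\chi_x\chi_y=0)\le2N\kappa/T^4$. The function $\Psi'_{xy}=\chi_x\chi_y\Psi_{xy}$ takes values in $[0,T^2]$, and Cauchy–Schwarz gives

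$$0\le1-\mathbf E\Psi'_{xy}\le\kappa\sqrt{2N}/T^2=\tau/4.$$

**Uniform convergence.** Both $\log\Psi_{xy}$ and $\log\omega_{x,b}$ are affine functions of the point $\big(u,\log(\rho(u)/\gamma_0(u))\big)\in\mathbb R^{d+1}$. For $\lambda>0$, the set $\{\Psi'_{xy}\ge\lambda\}$ is thus the preimage of an intersection of $2N+1$ half-spaces. These sets form a class of VC dimension $v\le CdN\log(2N)$ [3].

For a class of VC dimension at most $v$, a sample of size $m=\lceil Cv/\alpha^2\rceil$ estimates all its probabilities within $\alpha$, with probability at least $0.99$ [12]. Take $\alpha=\tau/(4T^2)$, so that $m\le CdN^7e^{16R^2}\tau^{-4}$. Integrating over $\lambda\in(0,T^2]$, we get

$$\Big|\frac1m\sum_{j=1}^m\Psi'_{xy}(u_j)-1\Big|\le\frac\tau2\qquad\text{for all }x,y.$$

By (2), the kernel $L$ of the features $f_j(x)=\chi_x(u_j)\sqrt{\gamma_x(u_j)/(m\rho(u_j))}$ satisfies $|L/K-1|\le\tau/2$. As $\tau\le1$, this implies $L\approx_\tau K$. ∎

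### A.3 Proof of Proposition 3.2

If the claimed bound is at least $1$, take $G=0$. Otherwise choose $s_0=2^{-J}$ with

$$\frac{\sqrt\eta}{2\Delta^2}<s_0\le\frac{\sqrt\eta}{\Delta^2}.$$

Call $\varphi=(f_j):Y\to\mathbb R_+^{q^2}$ *$(s,\xi)$-good* if

$$\sum_jf_j\otimes f_j\preceq K_s\qquad\text{and}\qquad|\varphi(x)|\ge1-\xi\ \text{ for all }x\in Y.$$

By the reproducing property, the first condition holds exactly when the $f_j$ belong to $\mathcal H_s$ and the operator $T:\alpha\mapsto\sum_j\alpha_jf_j$ has norm at most one from Euclidean space to $\mathcal H_s$. In that case $\varphi(x)=T^*K_s(x,\cdot)$.

**Initialization.** Put the origin at a point of $Y$. The $2d\le q^2$ functions

$$(2d)^{-1/2}e^{-s_0|x|^2/2}\big(1\pm\sqrt{s_0d}\,x_i\big),\qquad1\le i\le d,$$

are nonnegative, because $s_0d\Delta^2\le d\sqrt\eta\le1$. Their kernel is

$$e^{-s_0|x|^2/2}\big(1+s_0\langle x,y\rangle\big)e^{-s_0|y|^2/2}.$$

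It is $\preceq K_{s_0}$, since the omitted terms of the exponential series are PSD. As $e^{-u}(1+u)\ge1-u^2$ for $u\ge0$, this map is $(s_0,s_0^2\Delta^4)$-good.

**Doubling.** Let $\varphi$ be $(s,\xi)$-good, and let $g=(g_l)$ list the $q^4$ products $f_if_j$. By the Schur product theorem,

$$\sum_lg_l\otimes g_l=\Big(\sum_jf_j\otimes f_j\Big)^2\preceq K_{2s}.$$

The operator $T$ associated with $g$ is therefore a contraction into $\mathcal H_{2s}$. Moreover $|g(x)|=|\varphi(x)|^2\ge1-2\xi$.

Write $k_x=K_{2s}(x,\cdot)$, a unit vector. Let $\Pi$ be the orthogonal projection on $V=\operatorname{span}\{k_y:y\in I_{2s}\}$. The function $h=q\sum_{y\in I_{2s}}k_y$ lies in $V$, is at least $1$ on $Y$, and has norm at most $q^2$. With $\beta=q^4\eta$, set

$$g_l'=\frac{\Pi g_l+\eta h}{1+\beta}\in V.$$

We check three properties.

- *Positivity.* Since $\|g_l\|\le1$, we have $|g_l(x)-\Pi g_l(x)|=|\langle g_l,k_x-\Pi k_x\rangle|\le\eta$. Hence $g'_l\ge0$.
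- *Domination.* The operator associated with $g'$ is $(\Pi T+\eta h\mathbf 1^\top)/(1+\beta)$. It is a contraction, because $\|\eta h\mathbf 1^\top\|\le\eta q^2\cdot q^2=\beta$.
- *Diagonal.* We have $(1+\beta)|g'(x)|\ge|T^*\Pi k_x|-\beta\ge1-2\xi-\eta-\beta$. Hence $|g'(x)|\ge1-2\xi-3\beta$.

The tensors $g'_l\otimes g'_l$ lie in a space of dimension at most $q(q+1)/2\le q^2$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $q^2$ of them. Absorbing the square roots of the weights into the features leaves the kernel unchanged. We obtain a $(2s,2\xi+3\beta)$-good map.

**Conclusion.** After $J$ doublings the map is $(1,\xi)$-good, with

$$\xi\le2^J(s_0^2\Delta^4+3\beta)=s_0\Delta^4+3q^4\eta/s_0\le7q^4\Delta^2\sqrt\eta.$$

If $G$ is its kernel, then $K-G$ is PSD with diagonal at most $2\xi$. All its entries are therefore at most $2\xi$ in absolute value. ∎

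### A.4 Proof of Proposition 3.3

Let $\eta=w_S(F,Z)$. Represent $F$ by the vectors $v_z=\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}$, for $z\in\mathbb R^d$. Let $V$ be an optimal subspace for $Z$, enlarged to contain $v_0$, and let $\Pi$ be the projection on $V$.

Let $U$ be the space of functions on $Z$ spanned by the products of an affine function and a function $z\mapsto\langle v_z,v\rangle$ with $v\in V$. It contains the constants, and $\dim U\le(d+1)(S+1)\le S^4$.

Fix $y\in Z$. For $s\in[0,1]$, define functions of $z\in Z$ by

$$\lambda(z)=\langle z,y\rangle,\qquad f_s=e^{s\lambda},\qquad g_s(z)=\langle\Pi v_z,v_{sy}\rangle,\qquad b_s=\lambda g_s-\partial_sg_s.$$

Then $g_s,b_s\in U$, $g_0=1$, and $f_s(z)-g_s(z)=\langle v_z-\Pi v_z,v_{sy}\rangle$. We have

$$|v_{sy}|\le e^{R^2/2},\qquad|\partial_sv_{sy}|^2=(|y|^2+s^2|y|^4)e^{s^2|y|^2}\le(1+R^2)^2e^{R^2}.$$

Since $\lambda f_s-\partial_sf_s=0$ and $|\lambda|\le R^2$, the defect satisfies

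$$\|b_s\|_\infty\le\eta(1+2R^2)e^{R^2/2}\le S^3\eta.$$

Integrating $\partial_u(f_{s-u}g_u)=-f_{s-u}b_u$ over $[0,s]$ gives $f=g+f*b$, where $(f*b)_s=\int_0^sf_{s-u}b_u\,du$. By iteration,

$$f=\sum_{j=0}^{\ell-1}g*b^{*j}+f*b^{*\ell},$$

where the term $j=0$ is $g$. At $s=1$, the sum lies in the span of the products of $\ell$ elements of $U$. This space does not depend on $y$ and has dimension at most $S^{4\ell}$. The last term is bounded by $e^{R^2}(S^3\eta)^\ell\le(S^4\eta)^\ell$.

As $f_1=F(\cdot,y)$, the matrix $F$ is entrywise within $(S^4\eta)^\ell$ of a matrix of rank at most $S^{4\ell}$. Lemma 1(iii) and $S^{4\ell}+1\le S^{5\ell}$ finish the proof. ∎

## B Proofs of the Theorems

Given a clustering, let $x,y$ have centers $a,b$. Expanding $|x-y|^2$ gives

$$K(x,y)=D(x,y)\,K(z_x,z_y),\qquad D(x,y)=K(a,b)\,e^{\langle b-a,z_x\rangle}e^{\langle a-b,z_y\rangle}.\tag{3}$$

The kernel $D$ is positive and has rank one on each product of two clusters. Also $e^{-2R^2}\le K(z_x,z_y)\le1$.

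### B.1 What low rank implies

**Lemma 2.** *Let $X$ be a finite family in a Hilbert space, and let $\widetilde K\approx_tK$ have rank at most $r$. Then $X$ has an $(N,R)$-clustering with*

$$N\le r,\qquad R^2=4t+2\log r,\qquad w_{r^2}(F,Z)\le(r+1)e^{R^2/2}\sqrt{e^t-1}.$$

**Proof.** Take as centers any maximal subfamily with pairwise distances greater than $R$. Suppose there were $r+1$ of them. On these points, $\widetilde K$ has diagonal entries at least $e^{-t}$ and off-diagonal row sums less than $re^{t-R^2/2}=e^{-t}$. This submatrix is strictly diagonally dominant, hence invertible, which contradicts the rank bound.

Within a cluster, $F(z_x,z_y)=e^{|z_x|^2/2}K(x,y)e^{|z_y|^2/2}$. This matrix is within $e^{R^2}(e^t-1)$ of one of rank at most $r$. Apply Lemma 1(iii) and (ii). ∎

### B.2 From additive to relative error

**Lemma 3.** *Let $X\subset\mathbb R^d$ have an $(N,R)$-clustering. Let $p\ge\max(2,d,N,e^{R^2})$ be an integer and $0<\tau\le p^{-24}$. If $w_p(F,Z)\le\tau^{64}$, then some $L\approx_\tau K$ has $9p^7$ positive features.*

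**Proof.** *Step 1: additive approximations.* Link two clusters if their centers are within $2R+1/\tau$ of each other. Let $Y$ be either $Z$ or the union of the clusters in one connected component. Its diameter is at most $N(2R+1/\tau)\le\tau^{-2}$.

For $0<s\le1$, the exponential series shows that $e^{s\langle\cdot,\cdot\rangle}\preceq F$. Translating each cluster by its center and using Lemma 1(i) and (ii), we get $w_{p^2}(K_s,Y)\le\tau^{64}$. By Lemma 1(iv), greedy selection finds $2p^2$ landmarks that are $\eta$-accurate, with $\eta=\sqrt2\,\tau^{32}$. Add the centers lying in $Y$, or the offset $0$ when $Y=Z$.

Since $e^{-R^2/2}\ge1/p$, Proposition 3.2 applies with $q=3p^2$ and $\Delta=\tau^{-2}$. The resulting error is at most

$$14\cdot81\cdot2^{1/4}\,p^8\tau^{12}\le p^{19}\tau^{12}\le\tau^{11}.$$

Between different components, $K\le e^{-1/(2\tau^2)}\le\tau^{11}$. Extend the features of each component by zero, and put $m=9p^5$. We obtain a kernel $G=\sum_{j\le m}f_j\otimes f_j$ on $X$ with $0\le f_j\le1$, and a kernel $G_Z$ on $Z$ with $m$ positive features. Both are entrywise within $\tau^{11}$ of $K$.

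*Step 2: blocks between distinct clusters.* Let $\theta=\tau^2$, and set

$$f_j'=f_j\mathbf 1\{f_j\ge\theta\},\qquad f_j''=f_j-f_j',\qquad G'=\sum_jf'_j\otimes f'_j.$$

Then $0\le G-G'\le m\theta$. For each unordered pair of distinct clusters $A,B$, we construct a correction $E_{AB}$ on $A\times B$ such that:

- $E_{AB}$ is a sum of at most $2m$ nonnegative rank-one matrices, each with entries at most $4m\theta$;
- $|(G'+E_{AB})/K-1|\le\tau/2$ on $A\times B$.

Suppose first that $G'(x_0,y_0)>0$ for some $(x_0,y_0)\in A\times B$. Then $K(x_0,y_0)\ge\theta^2-\tau^{11}\ge\tau^4/2$. On the whole block, $|x-y|^2\le2|x_0-y_0|^2+32R^2$, so

$$K(x,y)\ge K(x_0,y_0)^2e^{-16R^2}\ge\frac{\tau^8}{4p^{16}}\ge\tau^9.$$

Take $E_{AB}=G-G'=\sum_j(f_j''\otimes f_j+f_j'\otimes f_j'')$. Each rank-one term is at most $\theta$, and the relative error is at most $\tau^2$.

Suppose instead that $G'=0$ on $A\times B$. Then $K\le m\theta+\tau^{11}\le2m\theta$ there. Take $E_{AB}(x,y)=D(x,y)G_Z(z_x,z_y)$. By (3), the relative error is at most $p^2\tau^{11}\le\tau/2$. Each of the $m$ rank-one terms is at most $2K\le4m\theta$.

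*Step 3: a single feature map.* Write each nonzero term of each correction as $u\otimes v$, with $u\ge0$ supported in $A$ and $v\ge0$ supported in $B$. Rescale so that $\|u\|_\infty^2=\|v\|_\infty^2\le4m\theta$. Let $L$ be the kernel whose features are the $f'_j$ and all the functions $u+v$. There are at most $N^2m\le9p^7$ of them.

On $A\times B$ we have $L=G'+E_{AB}$, and $L$ is symmetric. On a diagonal block $A\times A$, the new features add at most $N\cdot2m\cdot4m\theta$. Therefore

$$|L-K|\le\tau^{11}+m\theta+8pm^2\theta\le810\,p^{11}\tau^2$$

on that block. There $K\ge p^{-2}$, so the relative error is at most $p^{23}\tau^2\le\tau/2$. Hence $L\approx_\tau K$ everywhere. ∎

**Lemma 4.** *Let $X\subset\mathbb R^d$ have an $(N,R)$-clustering. Let $S\ge\max(2,d,N,e^{R^2})$ be an integer and $0<\tau\le1$. If $w_S(F,Z)\le S\sqrt\tau$, then some $L\approx_\tau K$ has at most $S^C$ positive features.*

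**Proof.** Let $p=S^{2048}$. If $\tau>p^{-24}$, use Proposition 3.1. Otherwise $S^{15}\le\tau^{-1/4}$, and Proposition 3.3 with $\ell=512$ gives

$$w_p(F,Z)\le(S^{15}\sqrt\tau)^{256}\le\tau^{64}.$$

Lemma 3 then applies. ∎

**Reduction to finite families.** In both theorems it suffices to bound the number $m$ of features on finite subsets of $\mathcal X$. Indeed, a feature map with kernel $\approx_{t'}K$ takes values in the compact cube $[0,e^{t'/2}]^m$, and each pair $(x,y)$ imposes a closed condition on it. By Tychonoff's theorem, if every finite set of these conditions can be met, then all of them can.

### B.3 Proof of Theorem 3.2

Let $r=r(\delta)$ and $t=\delta/\varepsilon\le1$. Lemma 2 gives $e^{R^2}\le e^4r^2$ and $w_{r^2}(F,Z)\le21r^2\sqrt t$. Lemma 4 with $S=55dr^2$ and $\tau=t$ proves the bound on $r_+(\delta)$.

The algorithm tries $\hat r=1,2,4,\dots$, with $S=55d\hat r^2$ and $p=S^{2048}$. Each trial proceeds as follows.

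1. Build the clustering of Lemma 2 greedily, with $R^2=4t+2\log\hat r$. Abandon the trial as soon as there are more than $\hat r$ centers.
2. If $t>p^{-24}$, output the sampled features of Proposition 3.1.
3. Otherwise run the construction of Lemma 3 with $\tau=t$. Abandon the trial if a greedy selection of landmarks fails to reach accuracy $\sqrt2\,t^{32}$. If none fails, output the features.

Lemma 3 uses its width hypothesis only to guarantee the accuracy tested in step 3. A completed trial is therefore correct, with probability at least $0.99$ in step 2 and always in step 3. By Lemma 2 and the proof of Lemma 4, no trial with $\hat r\ge r$ is abandoned. The algorithm thus stops with $\hat r<2r$.

Steps 1 and 2 cost $nS^C$ operations. Step 3 calls Proposition 3.2 at most $N+1$ times, each with $O(\log(2/t))$ doublings. In a doubling, greedy selection is a pivoted partial Cholesky factorization, projection is kernel interpolation at the landmarks, and pruning is repeated Gaussian elimination in dimension at most $q^2$. These cost $nS^C$ operations.

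Steps 2 and 3 of Lemma 3 also cost $nS^C$. In particular, $G'$ is nonzero on $A\times B$ exactly when some $f'_j$ is nonzero on both clusters. Summing over the trials gives the stated running time. ∎

### B.4 Proof of Theorem 3.1

We may assume that $r=r(\delta)$ is finite. Let $X$ be a finite family, let $\widetilde K\approx_tK$ have rank at most $r$, and take the clustering of Lemma 2.

**The case $t\ge3\log r$.** This includes $r=1$. For each ordered pair of centers, use the feature

$$f_{ab}(x)=\big(e^{R^2}/r\big)^{1/2}\,e^{-|x-(a+b)/2|^2}.$$

By (2), the kernel $L$ of these at most $r^2$ features satisfies

$$\frac{L(x,y)}{K(x,y)}=\frac{e^{R^2}}r\sum_{a,b}e^{-2|(x+y)/2-(a+b)/2|^2}\in\Big[\frac{e^{-R^2}}r,\ re^{R^2}\Big].$$

Since $R^2+\log r=4t+3\log r\le5t$, we have $L\approx_{5t}K$.

**The case $t<3\log r$.** Now $r\ge2$ and $R^2\le14\log r$. Write $\mathrm{poly}$ for positive quantities bounded by $r^C$, and set $\tau=\min(t,1)/10$. Then $t\le\mathrm{poly}\cdot\tau$, and Lemma 2 gives

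$$w:=w_{r^2}(F,Z)\le\mathrm{poly}\cdot\sqrt\tau.$$

The remaining task is to remove the ambient dimension from Lemma 4.

*Step 1: a low-dimensional factor.* The linear kernel is $\preceq F$. By Lemma 1(i), all offsets are within $w$ of a subspace of dimension at most $r^2$. Enlarge this subspace to contain the centers. Let $P$ be the orthogonal projection on it, and $Q=I-P$. Then

$$\sigma:=\max_x|Qx|=\max_x|Qz_x|\le\min(w,R).$$

We have $K=K^PK^Q$, where $K^P(x,y)=K(Px,Py)$ and $K^Q(x,y)=K(Qx,Qy)$. Define $F^P,F^Q$ in the same way.

The family $PX$ lies in dimension at most $2r^2$ and inherits the clustering, with offsets $PZ$. Since $F-F^P=F^P(F^Q-1)\succeq0$, we have $w_{r^2}(F,PZ)\le w$. Lemma 4, with $S=\mathrm{poly}$, gives a kernel $L\approx_\tau K^P$ with $\mathrm{poly}$ positive features.

*Step 2: rounding the other factor.* Let $\Theta=\widetilde K/L$, so that $\Theta\approx_{t+\tau}K^Q$. Then

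$$|\log\Theta|\le t+\tau+2\sigma^2.$$

The right side is at most $C\log r$, and also at most $\mathrm{poly}\cdot\tau$. Hence $1/\mathrm{poly}\le\Theta\le\mathrm{poly}$ and $|\Theta-1|\le\mathrm{poly}\cdot\tau$. With $D$ from (3), define

$$M_1=\frac{\widetilde K-L}{\tau D},\qquad M_2=\frac LD,\qquad\text{so that}\qquad\Theta=1+\tau\frac{M_1}{M_2}.$$

The matrix $1/D$ has rank at most $N^2$, and rank is submultiplicative under entrywise products. So $M_1$ and $M_2$ have rank $\mathrm{poly}$. Moreover

$$M_2(x,y)=\frac{\widetilde K(x,y)}{K(x,y)}\cdot\frac{K(z_x,z_y)}{\Theta(x,y)}.$$

It follows that $1/\mathrm{poly}\le M_2\le\mathrm{poly}$, and then that $|M_1|\le\mathrm{poly}$.

A ball of radius $B$ in a normed space of dimension $j$ can be split into at most $(1+4B/\xi)^j$ sets of diameter at most $\xi$. Apply this in the supremum norm to the rows and to the columns of $M_1$ and $M_2$, and take the common refinement of the four partitions of $X$. Choose a representative in each cell, and let $\pi x$ be that of $x$.

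Replacing $(x,y)$ by $(\pi x,\pi y)$ changes $M_1$ and $M_2$ by at most $2\xi$. By the bounds above, it changes $\log\Theta$ by at most $\mathrm{poly}\cdot\xi\tau$. Choose $\xi=r^{-C}$ so that this is at most $\tau$. There are then at most $e^{\mathrm{poly}}$ cells, and

$$K^Q(x,y)\approx_{2t+3\tau}K^Q(\pi x,\pi y).\tag{4}$$

*Step 3: embedding the representatives.* If $\sigma=0$, then $L\approx_\tau K$ already. Otherwise let $\alpha=\min\big(\frac12,\frac{\tau}{2\sigma^2}\big)\ge1/\mathrm{poly}$.

By the Johnson–Lindenstrauss lemma [11], any $n'$ points embed in dimension $C\alpha^{-2}\log(2n')$ with all squared distances multiplied by factors in $[1-\alpha,1+\alpha]$. Apply it to the points $Q\pi x$, and call their images $x^\flat$. They lie in dimension $\mathrm{poly}$. Squared distances change by at most $4\alpha\sigma^2\le2\tau$, so

$$K(x^\flat,y^\flat)\approx_\tau K^Q(\pi x,\pi y).\tag{5}$$

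The points $x^\flat$ form a single cluster of radius $3\sigma$, and $e^{9\sigma^2}\le\mathrm{poly}$. Let $Z^\flat$ be their offsets. The vectors of Appendix A.4 satisfy $|v_z-v_0|^2=e^{|z|^2}-1$, so

$$w_1(F,Z^\flat)\le\sqrt{e^{9\sigma^2}-1}\le3\sigma e^{9\sigma^2/2}\le\mathrm{poly}\cdot\sqrt\tau.$$

Lemma 4 gives a kernel $L'(x,y)\approx_\tau K(x^\flat,y^\flat)$ with $\mathrm{poly}$ positive features.

The product $LL'$ has $\mathrm{poly}$ positive features, namely the pairwise products of those of $L$ and $L'$. By (4) and (5), $LL'\approx_{2t+6\tau}K$. Since $2t+6\tau\le5t$, this proves $r_+(5\delta)\le r(\delta)^C$.

**Sinkhorn divergences.** Let $L$ be as in the second statement of the theorem. For the Dirac masses at $x$ and $y$, the divergence $\overline W_{\varepsilon,c}$ equals $c(x,y)$, while $\overline W_{\varepsilon,c_L}$ equals

$$-\varepsilon\log\frac{L(x,y)}{\sqrt{L(x,x)L(y,y)}}.$$

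The normalized kernel has the same rank as $L$, so $r(\delta)\le r$. The first statement gives $L_+\approx_{5\delta/\varepsilon}e^{-c/\varepsilon}$ with at most $r^C$ positive features. By (1), each of the three values of $W$ defining $\overline W$ changes by at most $5\delta$. With weights $1,\frac12,\frac12$, the total change is at most $10\delta$. ∎

## C Proof of Proposition 3.4

Let $u$ be uniform on $\{-1,1\}^d$. For $|x|\le1$, set

$$\lambda_x(u)=1+\frac{2\langle x,u\rangle}{\sqrt d}\in[-1,3],\qquad\varphi(x,u)=\max\big(\lambda_x(u),e^{-d}\big).$$

The kernel $k_0(x,y)=\mathbf E\lambda_x\lambda_y=1+4\langle x,y\rangle/d$ has rank $d+1$. By Hoeffding's inequality, $\mathbf P(\lambda_x<0)\le e^{-d/8}$. Since $|\varphi(x,\cdot)-\lambda_x|\le e^{-d}+\mathbf 1\{\lambda_x<0\}$, we get $|k-k_0|\le12e^{-d/8}$.

For large $d$, both kernels take values in $[\frac12,2]$, and

$$|\log k-\log k_0|\le24e^{-d/8}\le e^{-d/9}\le\delta.$$

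Thus $r(\delta)\le d+1$.

Now let $\psi$ take values in $\mathbb R^m_+$ and have kernel $\approx_\delta k$. This kernel is within $2(e^\delta-1)+\delta\le\xi:=5\delta$ of $k_0$. Let $b=\psi(0)$, and let $U$ be the $m\times d$ matrix with columns $\psi(e_i)-b$, where $(e_i)$ is the standard basis. Then

$$|b|^2\le1+\xi,\qquad\|U\|_{\mathrm F}^2\ge d\,(4/d-4\xi)=4-4d\xi.$$

For $|x|\le1$, consider

$$\psi(x)-b-Ux=\psi(x)-\sum_ix_i\psi(e_i)-\Big(1-\sum_ix_i\Big)\psi(0).$$

The coefficients on the right have $\ell_1$ norm at most $4\sqrt d$. The same combination of the feature vectors of $k_0$ vanishes, because those vectors are affine in $x$. Therefore $|\psi(x)-b-Ux|\le4\sqrt{d\xi}$.

Let $U_j$ be a row of $U$. If it is nonzero, take $x=-U_j/|U_j|$. Since $\psi_j(x)\ge0$, we obtain $|U_j|\le b_j+4\sqrt{d\xi}$, which also holds for a zero row. Taking the Euclidean norm over $j$ gives

$$\sqrt{4-4d\xi}\le\sqrt{1+\xi}+4\sqrt{md\xi}$$

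whenever $d\xi\le1$. If $md\xi\le1/100$, the left side exceeds $1.98$ and the right side is less than $1.41$. Hence $m>1/(100d\xi)=1/(500d\delta)$. ∎
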